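# Attributes as ratings: the expressive power of spectral regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel collaborative filtering extends matrix completion in two ways: attributes enter through kernels, and the trace norm gives way to a general spectral penalty $\sum_i s_i(\sigma_i)$. We ask whether ratings alone can produce the same effects, if we append fictitious movies and customers before seeing the data. We answer for every finite convex spectral penalty. Such a penalty can reproduce, in the limit, *every convex regularizer*, unless the $s_i$ all equal one function $s$ whose second derivative is a doubling measure. It can reproduce *every tensor-product kernel method*, unless moreover $s''$ lies between two positive constants. Both conditions are necessary and sufficient. We also show that, for $1<p<\infty$, the Schatten-$p$ penalty reproduces the Schatten-$q$ penalty exactly when $q$ lies between $p$ and $2$.

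## 1 Introduction

**The problem.** In collaborative filtering (CF) we know some of the ratings that $m$ customers give to $n$ movies, and we predict the rest. A standard method penalizes the trace norm of the rating matrix (Srebro et al., 2004). Abernethy, Bach, Evgeniou and Vert (2009) embedded this method in a family indexed by a spectral penalty and two kernels. Plain matrix completion is the member with two Dirac kernels.

How much more expressive is the family than this one member? Suppose that we must use Dirac kernels and a given penalty, but may invent movies, customers and ratings. Can we make the algorithm behave, on every data set, as if it had other kernels or another penalty?

**Earlier approaches.** Attributes are usually handled by changing the model or the penalty (Abernethy et al., 2009; Jain and Dhillon, 2013; Fithian and Mazumder, 2013). Entering them as additional ratings is also an old idea. Good et al. (1999) use artificial customers who rate by content. Goldberg et al. (2010) and Alaya and Klopp (2019) concatenate side information with the data and penalize the trace norm. These constructions define estimators of their own, and are not designed to reproduce a prescribed one. Li et al. (2016) optimize fictitious customers to manipulate predictions on a known data set. We know of no earlier characterization of what fictitious ratings can express.

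Building new objectives by adding variables and minimizing over them is the notion of expressibility used for valued constraints (Živný et al., 2009). Universality theorems of a similar flavour are known for special linear programs (De Loera and Onn, 2006; Průša and Werner, 2015).

**Our contributions.**

- For every Schatten penalty except the Hilbert–Schmidt one, any two kernels can be replaced by $O(n+m)$ fictitious movies and customers (Theorem 1).
- Our main result classifies all finite convex spectral penalties (Theorem 2). Universality is decided by a doubling condition, and some smooth, strongly convex penalties are universal.
- We determine which Schatten penalties can reproduce which (Theorem 3).

Section 2 gives the setting and Section 3 the basic construction. Section 4 treats Schatten penalties and then states the general theorem, which is proved in Section 5. Section 6 orders the Schatten family.

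## 2 Spectral regularization with fictitious ratings

### 2.1 Setting

Following Abernethy et al., a *spectral penalty function* is
$$\Omega(M)=\sum_{i\ge1}s_i(\sigma_i(M)),$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values and each $s_i$ is non-decreasing with $s_i(0)=0$. We call $\Omega$ *admissible* if it is finite, not identically zero, and convex on real matrices of every size.

An admissible penalty is coercive. Indeed $s_1$ is convex, and it is nonzero because every matrix is a convex combination of matrices of rank at most one. Also, *pinching*, which sets the off-diagonal blocks of a block matrix to zero, does not increase $\Omega$, because it is an average over sign changes of rows and columns.

Let $K$ and $G$ be the Gram matrices of the movies and customers. We take them positive definite, as they are whenever the kernels have a Dirac component. By the generalized representer theorem of Abernethy et al., kernel CF predicts the matrix $Z\in\mathbb R^{n\times m}$ that minimizes an empirical risk $R(Z)$ plus a multiple of
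$$\Omega_{K,G}(Z)=\Omega(K^{-1/2}ZG^{-1/2}).$$
We write $\Omega_p=\sum_i\sigma_i^p$, and $\|\cdot\|$ for the Frobenius norm. The penalty $(\Omega_2)_{K,G}$ gives the classical kernel method with the tensor-product kernel.

### 2.2 Emulation

A *padding* $\mathcal P$ is a larger matrix in which an $n\times m$ submatrix is reserved for $Z$. Every other entry is either *prescribed* (a fictitious rating) or *missing*. Let $\Omega^{\mathcal P}(Z)$ be the minimum of $\Omega$ over the missing entries. This convex function is the penalty that plain CF imposes on the true ratings when it fits the fictitious ones exactly.

**Definition.** $\Omega$ *emulates* $f:\mathbb R^{n\times m}\to\mathbb R$ if there are paddings $\mathcal P_k$ and numbers $\lambda_k,\tau_k>0$, $c_k\in\mathbb R$ such that
$$f_k(Z):=\lambda_k\,\Omega^{\mathcal P_k}(\tau_kZ)-c_k\longrightarrow f(Z)\qquad\text{for every }Z.$$

Here $\lambda_k$ is the regularization parameter and $\tau_k$ is the unit of the ratings. None of these objects depends on the data or the loss.

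**Lemma 1.**

1. The set of functions emulated by $\Omega$ is closed under $f\mapsto\lambda f(\tau\,\cdot)-c$ with $\lambda,\tau>0$, and under finite pointwise limits.
2. Suppose $\Omega$ emulates $f$, and $\mathcal Q$ is a padding for which $f$ is coercive in the missing entries, for each $Z$. Then $\Omega$ emulates $f^{\mathcal Q}$.
3. Let $R$ be a finite convex risk, or the constraint of matching the known ratings. If $R+f$ is coercive, then minimizers of $R+f_k$ stay bounded as $k\to\infty$, and their limit points minimize $R+f$.

*Proof.* Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8). A diagonal argument gives (1). If the limit is coercive, comparing values on a large sphere with the value at its centre shows that minimizers stay bounded. Minima therefore converge. This gives (3), and also (2), since a padding of a padding is a padding. ∎

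Fictitious ratings need never be large. Replace each fictitious row, and then each fictitious column, by $r$ copies scaled by $r^{-1/2}$. This maps completions to completions by $M\mapsto UMV^\top$, with isometries $U,V$. The map $M'\mapsto U^\top M'V$ goes back without increasing any singular value. So $\Omega^{\mathcal P}$ is unchanged.

## 3 The idea

### 3.1 Bordered matrices

For positive semidefinite $A$ and $B$, put
$$M_{A,B}(W,W')=\begin{pmatrix}A&W\\W'&B\end{pmatrix}.$$
We prescribe $A$ and $B$, and $W'$ is either prescribed to be zero or left missing. The eigenvectors of $A$ and $B$ select directions for $W$. Their eigenvalues select the part of the penalty that acts in each direction.

Up to signs and zeros, the singular values of $M$ are the eigenvalues of
$$\widetilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
First-order perturbation theory for symmetric matrices (Kato, 1966, Chapter II) gives the following fact.

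**(P)** Let $u$ be an eigenvalue of $A\oplus B$, and let $P,Q$ be the corresponding eigenprojections of $A,B$, one of which may be zero. Up to $O(\tau^2)$, the singular values of $M_{A,B}(\tau W,0)$ issued from $u$ are
$$u\pm\tfrac\tau2\sigma_i(PWQ)\quad\text{if }u>0,\qquad\qquad\tau\sigma_i(PWQ)\quad\text{if }u=0,$$
for $i\le\operatorname{rank}(PWQ)$, the remaining ones being $u$.

### 3.2 From projections to kernels

It is enough to make one block of $W$ much more expensive, or much cheaper, than the rest. For an orthogonal projection $P$ we write $P^\perp=I-P$.

**Lemma 2.** Let $\Omega$ and $\Phi$ be admissible. Suppose that for all orthogonal projections $P,Q$, of all sizes, one of the following holds:

- (a) $\Omega$ emulates $W\mapsto\Phi(PWQ)$.
- (b) $\Omega$ emulates functions $g_k$ that equal $\Phi$ on $\{W=PWQ\}$ and satisfy $g_k(W)\ge\Phi(PWQ)+\theta_k\|W-PWQ\|^2$, where $\theta_k\to\infty$.

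Then $\Omega$ emulates every $\Phi_{K,G}$. It also emulates
$$Z\mapsto\min_\xi\Phi(\mathcal L(Z,\xi))\tag{1}$$
for every affine matrix-valued map $\mathcal L$ of $Z$ and a finite-dimensional variable $\xi$.

*Proof.* Given matrices $X_1,Y_1$, choose $\kappa>0$ small and set
$$X=\begin{pmatrix}\kappa X_1\\(I-\kappa^2X_1^\top X_1)^{1/2}\end{pmatrix},\quad Y=\begin{pmatrix}\kappa Y_1\\(I-\kappa^2Y_1^\top Y_1)^{1/2}\end{pmatrix},\quad P=XX^\top,\quad Q=YY^\top.\tag{2}$$
Then $X$ and $Y$ have orthonormal columns.

In case (a), take $X_1=K^{-1/2}$, $Y_1=G^{-1/2}$ and $W=Z\oplus0$. Then $\Phi(PWQ)=\Phi_{K,G}(\kappa^2Z)$.

In case (b), take $X_1=K^{1/2}$ and $Y_1=G^{1/2}$. Reserve the upper left block of $W$ for $Z$ and leave the rest missing. The only completion with $W=PWQ$ is $XFY^\top$, where $F=\kappa^{-2}K^{-1/2}ZG^{-1/2}$. The minima of $g_k$ are at most $\Phi(F)$, so the minimizers are bounded and converge to this completion. Hence the minima tend to $\Phi(F)$.

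In both cases Lemma 1 gives $\Phi_{K,G}$. Taking $K^{-1}=UU^\top+\epsilon I$, $G^{-1}=VV^\top+\epsilon I$ and $\epsilon\to0$, we obtain $W\mapsto\Phi(U^\top WV)$ for arbitrary $U,V$.

Now let $\mathcal L$ take values in $\mathbb R^{d\times d}$, adding zeros if necessary. Write the affine space of pairs $(Z,\mathcal L(Z,\xi))$ as $\{(Z,F):\Lambda(Z,F)=0\}$, with $\Lambda$ affine and vector-valued. Consider the pinching that keeps the leading $d\times d$ block of a matrix and the rest of its diagonal. For $T>0$, let $\mathcal N(Z)$ be the set of matrices whose pinching equals
$$F\oplus T\operatorname{diag}\big(\operatorname{vec}(Z-Z'),\ \Lambda(Z',F)\big)\tag{3}$$
for some $F$ and $Z'$.

In (3), the coefficient of each entry of $F$ has the form $e_ke_l^\top\oplus\operatorname{diag}(a)$. This is the pinching of the rank-one matrix $(e_k,a)(e_l,\mathbf 1)^\top$. For entries of $Z'$ we use $(0,a)(0,\mathbf 1)^\top$ in the same way. The entries erased by pinching also have rank-one coefficients. The term in $Z$ is the pinching of $U_0^\top ZV_0$, where the columns of $U_0,V_0$ indexed by $(i,j)$ are $Te_i,e_j$, and their other columns vanish. Therefore
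$$\mathcal N(Z)=\Big\{U_0^\top ZV_0+N_0+\sum_r\omega_rx_ry_r^\top:\ \omega\text{ arbitrary}\Big\},$$
where $N_0$ is fixed and the $x_ry_r^\top$ may be taken linearly independent.

For suitable $U,V$, these are the matrices $U^\top WV$ with $W=Z\oplus N_0\oplus\operatorname{diag}(\omega)$. Leave only $\omega$ missing. By Lemma 1(2) and pinching, $\Omega$ emulates the minimum of $\Phi$ over the matrices (3). This minimum is at most (1). As $T\to\infty$, coercivity keeps the minimizing $F$ bounded and forces $Z'\to Z$ and $\Lambda(Z',F)\to0$. Since $\Phi$ of (3) is at least $\Phi(F)$, the minimum tends to (1). ∎

## 4 Emulation theorems

### 4.1 The case of Schatten penalty functions

**Theorem 1.** Let $1\le p<\infty$ and $p\ne2$. Then $\Omega_p$ emulates every $(\Omega_p)_{K,G}$, using $n+2m$ fictitious movies and $2n+m$ fictitious customers. The functions it emulates are exactly the finite pointwise limits of functions $\min_\xi\Omega_p(\mathcal L(Z,\xi))-c$ with $\mathcal L$ affine.

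*Proof.* Take $A=tP^\perp$ and $B=2tQ^\perp$, and let
$$g_t(W)=\Omega_p(M_{A,B}(W,0))-\Omega_p(A\oplus B),\qquad t\to\infty.$$

Suppose $p<2$. Apply (P) after dividing by $t$. Up to $O(1/t)$, the singular values are $t$, $2t$, those of $PWQ$, and zeros. Since $t^{p-2}\to0$, we get $g_t(W)\to\Omega_p(PWQ)$. This is case (a) of Lemma 2.

Suppose $p>2$. If $W=PWQ$, then $g_t(W)=\Omega_p(W)$. For general $W$, pinch $MM^\top$ along the range of $P$, the range of $P^\perp$, and the second block. This does not increase $\operatorname{tr}(MM^\top)^{p/2}$, so
$$g_t(W)\ge\Omega_p(PW)+\tfrac p2t^{p-2}\|P^\perp W\|^2.$$
Averaging with the same bound for columns gives
$$g_t(W)\ge\Omega_p(PWQ)+\tfrac p4t^{p-2}\|W-PWQ\|^2.$$
This is case (b).

For $(\Omega_p)_{K,G}$, the matrix $W$ in Lemma 2 has size $2n\times2m$, which gives the stated counts. For the last assertion, Lemma 2 gives one inclusion. The other holds because every $\lambda\Omega_p^{\mathcal P}(\tau\,\cdot)$ has the form (1). ∎

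### 4.2 A theorem for general spectral penalty functions

We say that $\Omega$ has the *profile* $s$ if all the $s_i$ equal $s$. We then extend $s$ evenly to $\mathbb R$, write $\nu=s''$ for its second derivative as a measure, and put
$$\Delta(u,r)=s(u+r)+s(u-r)-2s(u)=\int(r-|x-u|)_+\,d\nu(x).$$

- $\Omega$ is *doubling* if it has a profile and $\Delta(u,2r)\le C\Delta(u,r)$ for some $C$ and all $u\in\mathbb R$, $r>0$.
- $\Omega$ is *nearly quadratic* if it has a profile and $c\,dx\le\nu\le C\,dx$ for some $0<c\le C<\infty$.

The integral formula shows that the first condition says exactly that $\nu$ is a doubling measure. Nearly quadratic penalties are doubling.

**Theorem 2.** Let $\Omega$ be an admissible spectral penalty function.

1. The following are equivalent:
   - $\Omega$ emulates every finite convex function, for all $n,m$;
   - $\Omega$ emulates $z\mapsto|z|$, for $n=m=1$;
   - $\Omega$ is not doubling.
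2. $\Omega$ emulates $\|K^{-1/2}ZG^{-1/2}\|^2$ for all $K,G$ if and only if it is not nearly quadratic. If $c\,dx\le\nu\le C\,dx$, it can do so only when the condition numbers satisfy $\operatorname{cond}(K)\operatorname{cond}(G)\le C/c$.

**Examples.**

| Penalty or profile | Every tensor-product kernel | Every convex penalty |
|---|---|---|
| $u^2$; $\ u^2+\sqrt{1+u^2}-1$ | no | no |
| $u^p$ for $1<p<\infty$, $p\ne2$; $\ u^2+u^4$ | yes | no |
| trace norm; $\ u+u^2$; $\ \sqrt{1+u^2}-1$; $\ \cosh u-1$ | yes | yes |
| operator norm; Ky Fan norms | yes | yes |

For $u^p$ we have $\Delta(u,r)\asymp r^2(|u|+r)^{p-2}$, where $\asymp$ denotes equality up to constant factors. In the third row, the first two profiles have a kink at zero, so $\nu$ has an atom. The third has $\Delta(r,r)$ bounded and $\Delta(r,2r)$ unbounded, and the fourth grows exponentially. The penalties in the last row have no profile.

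For the trace norm, homogeneity lets us take $\tau_k=1$, and in exact completion $\lambda_k$ and $c_k$ play no role. So let $f$ be any coercive convex penalty, such as the max norm or any admissible $\Phi_{K,G}$. There is a single sequence of paddings such that, *whatever the true ratings are*, the unmodified minimum-trace-norm program returns predictions that approach the set of minimum-$f$ completions.

## 5 Proof of Theorem 2

### 5.1 What padding cannot change

For a differentiable convex $f$, let
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$
be its Bregman divergence. Our obstruction is a bound on the ratio $D_f(x,y)/D_f(y,x)$, whose infimum is the symmetry coefficient of Bauschke et al. (2017). The link between such bounds and doubling is familiar in Monge–Ampère theory (Forzani and Maldonado, 2004). What matters here is that the bound passes to matrices of every size, and to all paddings, with no loss.

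Suppose $\Omega$ has a $C^1$ profile $s$. Then $\Omega(M)=\frac12\operatorname{tr}s(\widetilde M)$ is differentiable. Let $(\alpha_i,a_i)$ and $(\beta_j,b_j)$ be orthonormal eigensystems of $\widetilde M$ and $\widetilde{M'}$. Expanding the traces, as in the proof of Klein's inequality, gives
$$D_\Omega(M,M')=\tfrac12\sum_{i,j}\langle a_i,b_j\rangle^2D_s(\alpha_i,\beta_j).\tag{4}$$

Let $f=\Omega^{\mathcal P}$, and let $M_Z$ be an optimal completion of $Z$. The gradient $\nabla\Omega(M_Z)$ vanishes on the missing entries. Freezing these entries gives a differentiable upper bound for $f$ that is tight at $Z$. Hence $f$ is differentiable, and $\nabla f(Z)$ is the reserved block of $\nabla\Omega(M_Z)$. It follows that
$$D_f(Z',Z)=\min_{M\text{ completing }Z'}D_\Omega(M,M_Z)=D_\Omega(M_{Z'},M_Z).\tag{5}$$
Finally, if differentiable convex functions converge pointwise, their gradients converge wherever the limit is differentiable (Rockafellar, 1970, Theorem 24.5). At such points Bregman divergences converge too.

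*Doubling penalties.* The profile is $C^1$. Indeed $\Delta(u+r,r)=o(r)$ as $r\to0$, while $\Delta(u+r,2r)\ge r\nu(\{u\})$, so $\nu$ has no atom. For $a=u-r$ and $b=u+r$, both
$$D_s(a,b)=\int_a^b(x-a)\,d\nu\qquad\text{and}\qquad D_s(b,a)=\int_a^b(b-x)\,d\nu$$
lie between $\Delta(u,r)$ and $2\Delta(u,2r)$. Thus $D_s(a,b)\le2C\,D_s(b,a)$ for all $a,b$. By (4) and (5), every $\lambda\Omega^{\mathcal P}(\tau\,\cdot)-c$ satisfies the same inequality. For $|z|$, however, $D(1,-\epsilon)=2$ and $D(-\epsilon,1)=2\epsilon$. So $|z|$ is not emulated.

*Nearly quadratic penalties.* Comparing (4) for $s$ and for $u^2$ gives
$$\tfrac c2\|M-M'\|^2\le D_\Omega(M,M')\le\tfrac C2\|M-M'\|^2.$$
The minimum in (5) transfers both bounds to $D_f$. So an emulated positive definite quadratic form has condition number at most $C/c$. The form $\|K^{-1/2}ZG^{-1/2}\|^2$ has condition number $\operatorname{cond}(K)\operatorname{cond}(G)$.

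This proves the negative assertions.

In the next two subsections we fix a bounded open ball $\mathcal B\subset\mathbb R^{n\times m}$ and a function
$$f=\max_{j\le J}\ell_j,\qquad\ell_j\text{ affine},\quad0\le\ell_j\le1\text{ on }\mathcal B.$$
After a positive affine change of values, such functions approximate any finite convex function uniformly on $\mathcal B$. To finish part 1, it suffices to approximate $f$ by emulated functions, uniformly on compact subsets of $\mathcal B$.

### 5.2 Penalties without a profile

Each $s_i$ is convex: consider $\Omega(\operatorname{diag}(T,\dots,T,u))$ with $i-1$ copies of a large $T$. Outside a countable set of points $u>0$, all the derivatives $\pi_i=s_i'(u)$ exist. They satisfy $\pi_i\ge\pi_{i+1}\ge0$, because $\Omega(\operatorname{diag}(T,\dots,T,u+e,u-e))$ is even and convex in $e$.

Since the $s_i$ are not all equal, we can choose such a $u$ with $\pi_1>\pi_\infty:=\lim_i\pi_i$. Put
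$$v_i=\pi_i-\pi_\infty,\qquad\Phi=\sum_iv_i\sigma_i.$$
Then $v_1>0$ and $v_i\downarrow0$, and $\Phi$ is a norm on matrices of each size.

Take $A=uP+\frac u2P^\perp$ and $B=uQ+\frac u3Q^\perp$. Let $M_\tau=M_{A,B}(\tau W,0)\oplus uI_k$ and $r=\operatorname{rank}P+\operatorname{rank}Q+k$. By (P), only the $r$ largest singular values move at first order. So, as $\tau\downarrow0$,
$$\frac2\tau\big(\Omega(M_\tau)-\Omega(M_0)\big)\longrightarrow\sum_{i\le\operatorname{rank}(PWQ)}(\pi_i-\pi_{r+1-i})\,\sigma_i(PWQ).$$
Letting $k\to\infty$ gives $\Phi(PWQ)$. By Lemma 2, $\Omega$ emulates all the functions (1).

If $v_2=0$, then $\Phi(\operatorname{diag}(\ell_1,\dots,\ell_J))=v_1f$ on $\mathcal B$, and we are done. Otherwise let
$$\mathcal L(Z,t)=\operatorname{diag}\Big(2+\tfrac{v_2}{v_1}t,\ \underbrace{1,\dots,1}_{k},\ \big(1+\ell_j(Z)-t\big)_{j\le J}\Big),\qquad C_k=2v_1+v_2+\dots+v_{k+1}.$$
Any assignment of the weights $v_i$ to distinct diagonal entries gives a lower bound for $\Phi$. Assign $v_1$ to the first entry, $v_2$ to the largest of the others, and $v_3,\dots,v_{k+1}$ to entries equal to one. This gives
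$$\Phi(\mathcal L(Z,t))\ge C_k+v_2t+v_2(f(Z)-t)_+\ge C_k+v_2f(Z).$$
For $Z\in\mathcal B$ and $t=f(Z)$, the last $J$ entries lie in $[0,1]$, so
$$\Phi(\mathcal L(Z,t))\le C_k+v_2f(Z)+Jv_{k+2}.$$
Hence $\big(\min_t\Phi(\mathcal L(Z,t))-C_k\big)/v_2\to f(Z)$ uniformly on $\mathcal B$.

### 5.3 Profiles that are not doubling

Call a profile $\phi$ *available* if $\Omega$ emulates $\sum_i\phi(\sigma_i)$ on square matrices of every size. We first build available profiles that approach the constraint $\sigma_1\le1$. We then add a finite cost inside this constraint, and finally use both to encode $f$.

**Step 1: a constraint.** Let $u\ge0$. The matrix
$$\begin{pmatrix}u&\mu+\delta\\\mu-\delta&u\end{pmatrix}$$
has singular values $|\sqrt{u^2+\delta^2}\pm\mu|$. Let $H(\mu,\delta)$ be its penalty minus $2s(u)$. The function $H$ is convex and even in each variable, so
$$H(\mu,\delta)\ge\max\{H(\mu,0),H(0,\delta)\}.$$
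For $w\ge0$ we have $H(w,0)=\Delta(u,w)$. Put $\Gamma(w)=H(0,w)$. Both are non-decreasing in $w$.

Consider $M_{uI,uI}(W,W')$ with $W$ square. Orthogonal changes of basis make $W$ diagonal. If $W'$ is missing, pinching shows that it can be taken diagonal too. The matrix then splits into $2\times2$ blocks. Taking $W'$ zero or missing therefore gives the available profiles
$$s^0(w)=H(w/2,w/2),\qquad s^1(w)=\min_{\mu+\delta=w}H(\mu,\delta).$$
They satisfy
$$\Delta(u,w/2)\le s^0(w)\le\tfrac12\big(\Delta(u,w)+\Gamma(w)\big),$$
$$\min\{\Delta(u,w/2),\Gamma(w/2)\}\le s^1(w)\le\Delta(u,w).$$

Given $L>1$, the failure of doubling provides $u\ge0$ and $r>0$ with $\Delta(u,2r)>L^2\Delta(u,r)$. Let $T=\Delta(u,2r)/L$.

- If $\Gamma(2r)\ge T$, then $s^1(4r)\ge T>Ls^1(r)$.
- If $\Gamma(2r)<T$, then $s^0(r)<T$ and $s^0(4r)\ge LT$.

In either case an available profile $\tilde s$ satisfies $\tilde s(4r)>L\tilde s(r)$.

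Take $L=k^{2k}$ and divide $[r,4r]$ into $k$ geometric steps. On one of them, $\tilde s(4^{1/k}r')>k^2\tilde s(r')$. Rescaling gives an available profile $\phi_k$ with
$$\phi_k(1)<1/k,\qquad\phi_k(4^{1/k})=k.\tag{6}$$

**Step 2: a cost inside the constraint.** Let $\phi_k'$ denote the right derivative. By (6), $\beta_k:=\phi_k'(2)\to\infty$. We claim that there are $b_k\ge2$, tending to $2$, such that
$$\phi_k'(b_k+\theta_k)\le(1+\beta_k^{-1/2})\,\phi_k'(b_k),\qquad\text{where }\theta_k=1/\phi_k'(b_k).\tag{7}$$
The argument is that of Borel's growth lemma. Start at $b=2$, and replace $b$ by $b+1/\phi_k'(b)$ as long as (7) fails. The derivative grows geometrically, so the total displacement is at most $\beta_k^{-1}(1+\beta_k^{1/2})$, which tends to zero. The process stops because $\phi_k'$ is locally bounded.

Now use the padding
$$\begin{pmatrix}W&b_k\sqrt{\theta_k}\,I\\0&b_k\sqrt{1-\theta_k}\,I\end{pmatrix}.$$
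Each singular value $w$ of $W$ produces two singular values $\sigma_-\le\min(w,b_k)$ and $\sigma_+\ge\max(w,b_k)$. They solve
$$(\sigma^2-b_k^2)(\sigma^2-w^2)=\theta_kb_k^2w^2.$$
So the profile $\psi_k(w)=\phi_k(\sigma_-)+\phi_k(\sigma_+)-\phi_k(b_k)$ is available.

Let $\psi(w)=w^2/(4-w^2)$. Uniformly for $0\le w\le1$, the last equation gives
$$\sigma_+-b_k=\theta_k\big(\psi(w)+o(1)\big)\le\theta_k.$$
For fixed $w>1$, it gives $\sigma_-\to\min(w,2)>1$. Together with (6) and (7), this shows that
$$\psi_k\to\psi\ \text{ uniformly on }[0,1],\qquad\psi_k(w)\to\infty\ \text{ for }w>1.\tag{8}$$

**Step 3: encoding $f$.** Let $d=nm+1+J$ and let $\epsilon>0$ be small. The vectors
$$y(Z,t)=\Big(\epsilon^3\operatorname{vec}Z,\ \ \tfrac12+\epsilon t,\ \ \big(1+\epsilon^3(\ell_j(Z)-t)\big)_{j\le J}\Big)$$
form an affine subspace of $\mathbb R^d$, defined by $J$ equations $a_j^\top y=\eta_j$.

The first $nm$ coordinates are indexed by pairs $(i,j)$. Set $x_i=\sum_je_{(i,j)}$ and $x'_j=\sum_ie_{(i,j)}$. For $F=\operatorname{diag}(y)$ we have
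$$x_i^\top Fx_j'=y_{(i,j)},\qquad a_j^\top F\mathbf 1=a_j^\top y.$$
Let the rows of $X_1$ be the vectors $x_i$, the vectors $e_1,\dots,e_d$, and the vectors $a_j$. Let the rows of $Y_1$ be the vectors $x_j'$, the vectors $e_1,\dots,e_d$, and $\mathbf 1$. Form $X,Y,P,Q$ by (2). If $W=XFY^\top$, its entry indexed by rows $x$ of $X_1$ and $x'$ of $Y_1$ is $\kappa^2x^\top Fx'$.

Consider $M=M_{P^\perp,Q^\perp}(W,0)$, with the following entries of $W$ specified and the others missing:

- entry $(x_i,x_j')$ is reserved, and holds $\kappa^2\epsilon^3Z_{ij}$;
- entry $(e_l,e_{l'})$ is $0$ for $l\ne l'$;
- entry $(a_j,\mathbf 1)$ is $\kappa^2\eta_j$.

The bound $\sigma_1(M)\le1$ implies $P^\perp+WW^\top\preceq I$ and $Q^\perp+W^\top W\preceq I$. Hence $W=XFY^\top$ for some $F$. The nonzero singular values of $M$ are then those of $F$, together with a fixed number of ones. So the completions with $\sigma_1(M)\le1$ correspond exactly to
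$$F=\operatorname{diag}y(Z,t),\qquad y(Z,t)\in[-1,1]^d.$$
For $Z\in\mathcal B$ and small $\epsilon$, this means $f(Z)\le t\le1/(2\epsilon)$.

Now minimize $\sum_i\psi_k(\sigma_i(M))$ over the missing entries. By Lemma 1, the minimum is an emulated function of $Z$. For $Z\in\mathcal B$ it is bounded in $k$. By (8), the minimizers are bounded and their limit points satisfy $\sigma_1\le1$. Using $\psi_k(\sigma)\ge\psi_k(\min(\sigma,1))$ for the lower bound, we find that the minimum converges to
$$\text{const}+\min_{f(Z)\le t\le1/(2\epsilon)}\ \sum_{l=1}^d\psi\big(y_l(Z,t)\big).$$
By convexity, the convergence is uniform on compact subsets of $\mathcal B$.

On this range of $t$, the sum equals $\psi(\frac12+\epsilon t)+J\psi(1)+O(\epsilon^2)$. Since $\psi$ increases on $[0,1]$, the limit is
$$\text{const}+\epsilon\,\psi'(\tfrac12)f(Z)+O(\epsilon^2).$$
Subtract the constant, divide by $\epsilon\psi'(\frac12)$, and let $\epsilon\to0$. This proves part 1. The paddings of this subsection have $O(nm+J)$ rows and columns, whatever the accuracy.

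### 5.4 Doubling profiles that are not nearly quadratic

By part 1, this is the only remaining case of part 2. The profile is $C^1$, and the nonzero doubling measure $\nu$ charges every interval. For distinct $x,y>0$, define the positive numbers
$$h_\pm(x,y)=\frac{s'(x)\pm s'(y)}{x\pm y},\qquad\gamma(x)=\frac{s'(x)}x.$$
Since $s'(x)=\nu([0,x])$, doubling gives
$$\gamma(2x)\asymp\gamma(x),\qquad h_+(x,y)\asymp\gamma(\max(x,y)),\qquad h_-(x,y)\asymp\gamma(x)\ \text{ if }x\ge2y.\tag{9}$$

Let $A,B$ be positive definite with no common eigenvalue. Work in their eigenbases, with eigenvalues $\alpha_i$ and $\beta_j$. Put $\mu=(W+W'^\top)/2$ and $\delta=(W-W'^\top)/2$. In the symmetric dilation of $M_{A,B}(\tau W,\tau W')$, the eigenvalue $\alpha_i$ is coupled only to the $\beta_j$ and $-\beta_j$, with strengths $\tau|\mu_{ij}|$ and $\tau|\delta_{ij}|$.

By second-order perturbation theory, each singular value moves by $O(\tau^2)$. The sum of those issued from an eigenvalue $x$ of $A$ moves by
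$$\tau^2\sum_{i:\alpha_i=x}\sum_j\Big(\frac{\mu_{ij}^2}{x-\beta_j}+\frac{\delta_{ij}^2}{x+\beta_j}\Big)+O(\tau^3),$$
and likewise for $B$. Multiplying by $s'(x)$ and summing, we obtain
$$\frac{\Omega(M_{A,B}(\tau W,\tau W'))-\Omega(A\oplus B)}{\tau^2}\longrightarrow\sum_{i,j}h_-(\alpha_i,\beta_j)\,\mu_{ij}^2+h_+(\alpha_i,\beta_j)\,\delta_{ij}^2.$$
The limit is coercive. Taking $W'$ zero or missing, we see that $\Omega$ emulates $\sum_{ij}h(\alpha_i,\beta_j)W_{ij}^2$ for each of
$$h=h^0:=\frac{h_-+h_+}4\asymp\max(h_-,h_+),\qquad h=h^1:=\frac{h_-h_+}{h_-+h_+}\asymp\min(h_-,h_+).$$
With $A=aP+bP^\perp$ and $B=a'Q+b'Q^\perp$, this function is
$$h(a,a')\|PWQ\|^2+h(a,b')\|PWQ^\perp\|^2+h(b,a')\|P^\perp WQ\|^2+h(b,b')\|P^\perp WQ^\perp\|^2.$$

It suffices to make the first coefficient arbitrarily large, or arbitrarily small, relative to all three others. Dividing by it then gives case (a) or (b) of Lemma 2, with $\Phi=\Omega_2$.

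*If $\log\gamma$ is unbounded*, choose $b\ge4a$ with $\gamma(a)/\gamma(b)$ tending to $0$ or $\infty$. Since $\gamma$ is continuous and positive, this can be done by fixing one of $a,b$ and sending the other to $0$ or $\infty$. Take $a'=2a$, $b'=2b$ and $h=h^0$. By (9), the first coefficient has order $\gamma(a)$ and the others have order $\gamma(b)$.

*If $\log\gamma$ is bounded*, we use that $\Omega$ is not nearly quadratic. There are $0<a<a'$ with $h_-(a,a')$ tending to $0$ or $\infty$. Take $b=2a'$ and $b'=4a'$. By (9), $h_+(a,a')$ and the last three coefficients have order one. Use $h^1$ if $h_-(a,a')\to0$, and $h^0$ if $h_-(a,a')\to\infty$.

This completes the proof of Theorem 2. ∎

## 6 A family of penalties

The middle class of Theorem 2 contains a continuum of different expressive powers.

**Theorem 3.** Let $1<p<\infty$ and $1\le q<\infty$. Then $\Omega_p$ emulates $\Omega_q$ on matrices of every size if and only if
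$$p_-:=\min(p,2)\ \le\ q\ \le\ \max(p,2)=:p_+.$$

*Proof. Sufficiency.* We may assume $p\ne2$. The functions (1) with $\Phi=\Omega_p$ are closed under sums and infimal convolutions, by taking direct sums of the maps $\mathcal L$. By Theorem 1 and convergence of minima, the emulated functions are closed under sums, and under infimal convolutions of coercive functions.

They include $\Omega_p$ and, by Theorem 2, also $\Omega_2$. By pinching, the infimal convolution of these two is the spectral penalty with profile
$$\chi(u)=\min_y\big(|y|^p+(u-y)^2\big)\asymp\min(|u|^p,u^2).$$
For $p_-<q<p_+$, a change of variable gives
$$\int_0^\infty\chi(tu)\,t^{-q-1}\,dt=c\,|u|^q,\qquad0<c<\infty.$$
Truncating the integral and taking Riemann sums shows that $\Omega_q$ is emulated.

*Necessity.* Theorem 2 excludes $q=1$, so let $q>1$. For $s(u)=|u|^p$ we have $D_s(b+e,b)\asymp e^2(|b|+|e|)^{p-2}$. Hence there are $c,C>0$, depending only on $p$, such that $D=D_s$ satisfies
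$$c\rho^{p_-}D(b+e,b)\le D(b+\rho e,b)\le C\rho^{p_+}D(b+e,b)\qquad(\rho\ge1).\tag{10}$$

Heinävaara (2025) proved that every two-dimensional real subspace of the Schatten-$p$ class is linearly isometric to a subspace of $L_p$. So for matrices $M,E$ there are $b,e\in L_p$ with $\Omega_p(M+\rho E)=\int|b+\rho e|^p$ for all real $\rho$. Integration gives (10) for $D_{\Omega_p}$, with the same constants in every dimension.

The map $M_Z+E\mapsto M_Z+\rho E$ is a bijection from the completions of $Z+H$ to those of $Z+\rho H$. So (5) transfers (10) to every $\Omega_p^{\mathcal P}$, and hence to every differentiable emulated function. Since $D_{\Omega_q}(\rho H,0)=\rho^qD_{\Omega_q}(H,0)$, letting $\rho\to\infty$ gives $p_-\le q\le p_+$. ∎

## 7 Conclusion

**What we saw.**

- With the trace norm, matrix completion without attributes reproduces in the limit every kernel CF method with an admissible penalty, and every other finite convex regularizer.
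- The admissible penalties that fail to be universal are exactly the doubling ones. Those that cannot even reproduce all tensor-product kernels are exactly the nearly quadratic ones.
- With the Hilbert–Schmidt penalty, no tensor-product kernel other than a multiple of the Dirac kernel can be replaced by ratings.

**Future work.**

- Our results concern limits, with the fictitious ratings fitted exactly. We have not studied the conditioning of the padded problems, and do not propose them as algorithms.
- Non-convex penalties and the rank constraint are not covered.
- Theorem 3 suggests that the Schatten penalties emulated by a general doubling profile are determined by the growth exponents of $\Delta(u,r)$ in $r$. We have proved this only for powers.
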